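# How Many Trees Approximate All Time-Dependent Shortest Paths from One Origin?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix an origin of a FIFO network and an interval of departure times free of concavity-spoiling breakpoints. We determine how many forests are needed so that every destination has, at every such time, a $(1+\varepsilon)$-approximate route made of at most $h$ forest paths. Let $L=\log(1/\varepsilon)$. Assume that earliest-arrival slopes lie in $[1/2,2]$ and that the interval is at most $\varepsilon^{-2}$ times the least travel time. The worst case is $\Theta(L/\varepsilon)$ for $h=1$. It is $\varepsilon^{-1}(h/L)^{\Theta(h)}$ for $C\le h\le L/C$, with $C$ a constant, and $\varepsilon^{-1/2-o(1)}$ for $h=\omega(L)$. The probe bound of Kontogiannis and Zaroliagis is thus optimal, when travel times vary by a constant factor, among algorithms whose routes are paths of the probed trees. Our bounds count trees, not running time.

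## 1. Introduction

In a time-dependent network, the delay of an arc depends on when the arc is entered. Under the FIFO property, one run of the time-dependent Dijkstra algorithm, called a *probe*, gives a shortest-path tree for one departure time [4]. Serving all departure times exactly is much harder, since one travel-time function may have superpolynomially many pieces [6]. Approximation algorithms therefore probe selected times [6, 15].

Kontogiannis and Zaroliagis [11, 12] used the fact that a probe serves all destinations at once. They aimed to approximate all travel times from an origin for the price of the hardest single destination. We ask how far this sharing can go. Our lower bounds allow full knowledge of the network, trees with arbitrary roots and orientations, and routes that change trees on the way.

### 1.1. Notation

Let $G=(V,A)$ be a loopless directed graph in which the origin $o$ reaches every vertex. Each arc has a nonnegative, periodic, continuous, piecewise linear (pwl) delay $D[a]$ with slopes greater than $-1$. Its arrival function is $Arr[a](t)=t+D[a](t)$. For a walk $p$, the function $Arr[p]$ is the composition of the arrival functions of its arcs, and $D[p](t)=Arr[p](t)-t$. We write $Arr_v$ and $D_v$ for the minima over all $ov$-walks. Paths are simple and logarithms are binary. Throughout, $0<\varepsilon\le1/4$ and $L=\log(1/\varepsilon)$.

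An interval $I=[t_s,t_f]$ is a *concavity interval* if every delay $D[uv]$ is concave on $Arr_u(I)$. The intervals into which [11] cuts the period have this property. An *instance* is a network together with a concavity interval. We use the following terms.

- The *spread* is $R=(t_f-t_s)/D_{\min}$, where $D_{\min}=\min_{v\ne o,\,t\in I}D_v(t)$ is assumed positive.
- The *ratio* is $\Phi=\max_{v\ne o}\,(\max_I D_v/\min_I D_v)$.
- The instance is *$\Lambda$-bounded* if the slopes of every $Arr_v$ on $I$ lie in $[1/\Lambda,\Lambda]$. This is the bounded-slope assumption of [10].
- The instance is *affine* if all delays are affine from time $t_s$ until every path leaving $o$ during $I$ has ended.

An *$\varepsilon$-route* for $(v,t)$ is an $ov$-walk $p$ with $D[p](t)\le(1+\varepsilon)D_v(t)$. A *forest* is a set of arcs whose underlying undirected multigraph is acyclic.

**Definition 1.1.** Single-Origin Cover with $h$ Segments ($h$-cover)

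| | |
|---|---|
| INPUT: | An instance, an accuracy $\varepsilon$, and an integer $h\ge1$. |
| GOAL: | A family of forests such that every $(v,t)\in V\times I$ has an $\varepsilon$-route that is a concatenation of at most $h$ paths (*segments*), each contained in one of the forests. |

The least size of an $h$-cover is denoted by $\tau_h$.

### 1.2. The Technique of Kontogiannis and Zaroliagis

The one-to-all algorithm of [11] bisects $I$ and approximates each $D_v$ by its tangents at probed times. Its probe bound [11, (27)], with the length of $I$ in place of the period, is

$$O\!\left(\frac1\varepsilon\cdot\log\frac{\Lambda R}{\varepsilon}\cdot\log\Phi\right).\tag{1}$$

A second sampling method [11, §5.2.2] is intended to match the worst single-pair cost even without a slope bound.

On an affine instance, each of these tangents is the delay of a path in a shortest-path tree valid just before or just after a probed time. Any method of this kind therefore makes at least $\tau_1/2$ probes. Likewise, a method that splices its routes from $h$ tree paths needs $\tau_h$ trees, however it obtains them.

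Later oracles sample without using concavity [10] and store trees instead of functions [9]. We know of no earlier lower bound on $\tau_h$ beyond what a single destination forces. For one concave function on a fixed range, the dependence on $\varepsilon$ is only $\varepsilon^{-1/2}$ [13, 17]. Tree covers [2, 3, 8] concern all pairs in one static metric, where a single origin needs just one tree. Routing along spliced tree paths is an idea from networking [14].

### 1.3. Results

**Theorem 1.1.**

(a) Every $\Lambda$-bounded instance has $\tau_1=O(\varepsilon^{-1}\log(2+\Lambda R/\varepsilon))$.

(b) For $\varepsilon\le2^{-10}$ and every integer $S\ge1$, there is a $2$-bounded affine instance with $R\le2\cdot8^S/\varepsilon$, $\Phi\le9$ and $\tau_1\ge S/(576\varepsilon)$. Each of its functions $D_v$ has $O(L)$ pieces on $I$.

(c) If slopes are unrestricted, then for every $S$ there is an affine instance with $O(S^2)$ vertices, $R\le1$, $\Phi\le9$ and $\tau_1\ge S$ for all $\varepsilon\le1/4$. Each $D_v$ has at most four pieces on $I$.

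For $S\ge L$, part (b) matches (1) up to a constant factor. Yet any one destination of that instance is solved exactly with $O(L)$ probes by intersecting tangents [5]. In part (c), one destination needs $O(1)$ probes, while all destinations together need $\Omega(\sqrt{|V|})$ trees. So the goal of [11, §5.2.2] is unattainable for methods whose routes are paths of probed trees.

Our main result is the trade-off when routes may change trees.

**Theorem 1.2.**

(a) For $1\le h\le L$, there is a $2$-bounded affine instance with $R\le8/\varepsilon$ and
$$\tau_h\ \ge\ \frac1\varepsilon\left(\frac{h}{60L}\right)^{3h}.$$
Its graph is planar and acyclic, with $O(\varepsilon^{-2})$ vertices and degrees at most four.

(b) For every $h$, there is a $2$-bounded affine instance with $R\le4/\varepsilon$ and $\tau_h=\Omega(\varepsilon^{-1/2})$, with an absolute implied constant.

**Theorem 1.3.** For all $\Lambda$ and $\gamma>0$, there are $C=C(\Lambda)$ and $C'=C'(\Lambda,\gamma)$ such that every $\Lambda$-bounded instance satisfies:

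(a) $\tau_h\le C\,\varepsilon^{-1}(h/L)^{h/C}\log(2+R/\varepsilon)$ whenever $C\le h\le L/C$;

(b) $\tau_h\le C'\varepsilon^{-1/2-\gamma}\log(2+R/\varepsilon)$ whenever $h\ge C'L$.

**Corollary 1.4.** Let $\tau_h^*$ be the maximum of $\tau_h$ over $2$-bounded instances with $R\le\varepsilon^{-2}$. For an absolute constant $C$, as $\varepsilon\to0$,

$$\tau_h^*=\begin{cases}\Theta(L/\varepsilon),&h=1,\\[2pt] \varepsilon^{-1}(h/L)^{\Theta(h)},&C\le h\le L/C,\\[2pt] \varepsilon^{-1/2-o(1)},&h=\omega(L).\end{cases}$$

*Proof.* Combine the three theorems, taking $S=\lfloor(L-1)/3\rfloor$. In the middle range $h\log(L/h)\ge(C/2)\log L$, which for large $C$ absorbs the factor $O(L)$ of Theorem 1.3(a). □

Thus $o(L)$ segments leave the exponent of $1/\varepsilon$ at $1$, even in planar graphs, while $\omega(L)$ segments bring it down to the single-destination value $1/2$.

All statements concern one concavity interval. We do not claim that the lower bounds multiply by the number of concavity-spoiling breakpoints. The forests of Theorem 1.3 need not be shortest-path trees, and we make no claim about the time needed to build them.

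## 2. Tangents and Affine Instances in FIFO Networks

For $s\in[t_s,t_f)$, fix a tree $T_s$ that is a shortest-path tree for all departure times in some interval $[s,s+\delta)$. It exists because there are finitely many trees and all functions are pwl. Let $\ell_v^s$ be the affine function that agrees with $Arr_v$ just to the right of $s$. For an arc $a=uv$, let $\alpha_a^s$ be the affine function that agrees with $Arr[a]$ just to the right of $Arr_u(s)$. All these functions are strictly increasing. Derivatives below are right derivatives.

**Proposition 2.1.**

(i) For every arc $a=uv$ and $x\in I$, we have $Arr_v(x)\le\alpha_a^s(Arr_u(x))$. If $a\in T_s$, then $\ell_v^s=\alpha_a^s\circ\ell_u^s$.

(ii) Every $Arr_v$ is concave on $I$.

(iii) Let $p=\langle a_1,\dots,a_k\rangle$ be an $ov$-walk, and let $U=\alpha_{a_k}^{s_k}\circ\dots\circ\alpha_{a_1}^{s_1}$ with arbitrary $s_i\in[t_s,t_f)$. If $t\in I$ and $U(t)\le Arr_v(t_f)$, then $Arr[p](t)\le U(t)$.

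*Proof.* By concavity, $Arr[a]\le\alpha_a^s$ on $Arr_u(I)$. This and the choice of $T_s$ give (i). Induction along $T_s$ gives $Arr_v\le\ell_v^s$ on $I$ for every $s$, and hence (ii).

For (iii), let $v_0,\dots,v_k$ be the vertices of $p$, and put $y_0=t$ and $y_i=\alpha_{a_i}^{s_i}(y_{i-1})$. If $y_{i-1}>Arr_{v_{i-1}}(t_f)$, then (i) gives $y_i>Arr_{v_i}(t_f)$. The hypothesis therefore forces $y_i\le Arr_{v_i}(t_f)$ for all $i$. By induction, the true arrival time at $v_i$ lies between $Arr_{v_i}(t)$ and $y_i$: it then belongs to $Arr_{v_i}(I)$, where the next tangent is an upper bound. □

We describe hard instances by additive weights and then scale them down, a device taken from [6].

**Proposition 2.2.** Give each arc a weight $w_a(t)=\lambda_at+\mu_a$ with $\lambda_a,\mu_a\ge0$. Suppose that the slopes along any path sum to at most $\bar\lambda$, and put $\eta=\varepsilon/\bar\lambda$. For every $T$, the delays $\eta w_a$ define a $2$-bounded affine instance on $[0,T]$ with $D[p](t)\ge\eta w_p(t)$. If a path is an $\varepsilon$-route for $(v,t)$, its weight at $t$ is less than $1+3\varepsilon$ times the least weight of an $ov$-path, provided the latter is positive.

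*Proof.* Use the delays $\eta w_a$ until all paths leaving in $[0,T]$ have ended. Then let them return to their initial values with slopes at least $-1/2$, and repeat periodically. Expanding the composition gives
$$D[p](t)=\eta\sum_{a\in p}w_a(t)\prod_{a'\text{ after }a}(1+\eta\lambda_{a'}).$$
Hence $\eta w_p(t)\le D[p](t)\le e^{\varepsilon}\eta w_p(t)$, and the slope of $Arr[p]$ lies in $[1,e^\varepsilon]$. Finally, $(1+\varepsilon)e^\varepsilon<1+3\varepsilon$. □

## 3. How to Cover with Unbroken Routes

This section proves Theorem 1.1.

### 3.1. Upper Bound on the Number of Trees

We use a geometric grid, as is usual for approximate trade-off curves [16]. Shift time so that $I=[0,T]$, and put $\delta=\min\{T/2,\varepsilon D_{\min}/\Lambda\}$.

Each end interval of length $\delta$ is served by a shortest-path tree for its right endpoint $s$. Indeed, by FIFO, its path to $v$ arrives by time $Arr_v(s)\le Arr_v(t)+\Lambda\delta$.

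Now let $0<t\le s<T$, and let $p$ be the path to $v$ in $T_s$. Since $D_v$ is concave and nonnegative, $-D_v'(s)\le D_v(s)/(T-s)$ and $D_v(s)\le D_v(t)\,s/t$. By Proposition 2.1(iii),
$$D[p](t)\le D_v(s)-D_v'(s)(s-t)\le D_v(t)\cdot\frac{s/(T-s)}{t/(T-t)}.$$
It suffices to sample $[\delta,T-\delta]$ so that $s/(T-s)$ grows by factors of at most $1+\varepsilon$. This proves (a).

### 3.2. Conflicts within One Time Scale

Two paths from $o$ that enter some vertex through different arcs cannot lie in one forest. We first force $2^k$ paths that conflict pairwise in this way.

Take a complete binary tree of height $k$. Give its leaves increasing times starting at $1$, so that consecutive leaves whose lowest common ancestor has height $d$ are $g_d=2^{-k}(3/2)^d/3$ apart. Since $\sum_d2^{k-d}g_d<1$, all times lie in $[1,2]$.

For an internal node $x$ of height $d$, let $\theta_x$ be the midpoint of the gap between its two subtrees, and put $\kappa_d=(2/3)^d/2$. Enter $x$ from its parent by two parallel arcs of weights $\kappa_dt$ and $\kappa_d\theta_x$. The root is entered in the same way from an entry vertex, and the leaves by single arcs of weight zero. Call this graph a *fork*.

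At the time of a leaf, the best path to it uses the first arc exactly at those ancestors that have the leaf in their left subtree. Its weight is at most $2\sum_d\kappa_d\le2$. Every other path is heavier by at least $\kappa_dg_d/2=2^{-k}/12$. The best paths of two leaves enter their lowest common ancestor through different arcs.

### 3.3. Conflicts between Time Scales

Put $Z_q=8^q$ for $1\le q\le S$. Take vertices $(i,j)$ for $1\le i<j\le S$, and join them by rows and columns of weight zero:
$$r_q\to(q,q+1)\to\dots\to(q,S)\to r'_q,\qquad c_q\to(1,q)\to\dots\to(q-1,q)\to c'_q.$$
Add an arc $o\to r_q$ of weight $1+t/Z_q$ and a *link* $r'_q\to c_q$ of weight $3$. Attach a fork at $c'_q$, with $t/Z_q$ in place of $t$. Finally, add a *cap* arc of weight $9$ from $o$ to every other vertex.

Let $t\in[Z_q,2Z_q]$. The path through row $q$, link $q$ and column $q$ reaches $c'_q$ with weight at most $6$. We claim that every other path to $c'_q$ weighs at least $7$.

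This is clear if the path uses a cap, starts at $r_i$ with $i<q$, or uses two links. Otherwise it starts at $r_i$ with $i\ge q$. Without a link, it can reach $c'_j$ only for $j>i$, and $r'_m$ only for $m\ge i$. From $c_m$, without a further link, it can reach $c'_j$ only for $j\ge m$. So $i=m=q$, and it is the path above.

Let $k=\lfloor\log(1/(288\varepsilon))\rfloor$, and apply Proposition 2.2 with $\bar\lambda=1$ and $T=2Z_S$. At its own time, each of the $S2^k$ leaves has a best path of weight at most $8$. All other paths to it are heavier by at least $2^{-k}/12\ge3\varepsilon\cdot8$. So the best path is the only path that is an $\varepsilon$-route.

Two such paths conflict either inside a fork or at a vertex $(i,j)$. Hence $\tau_1\ge S2^k\ge S/(576\varepsilon)$. All travel times lie in $[\varepsilon,9\varepsilon]$, which gives the stated spread and ratio.

It remains to count pieces. Outside the forks, a path that starts at $r_i$ and uses $m$ links and no cap has delay $\varepsilon(1+3m+t/Z_i)$. Only $m\le2$ can beat the cap, and for each $m$ only the largest feasible $i$ matters. So these vertices have at most four pieces, and each level of a fork adds $O(1)$ more. Parallel arcs can be removed by subdividing the constant arc of each pair in the middle, which preserves the claims of the theorem. This proves (b).

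For (c), omit the forks, put $Z_q=8^{q-S}$ and $I=[0,1]$, and use the weights as delays without scaling. Only arcs leaving $o$ are time-dependent, so path delays equal path weights. At time $Z_q$, the designated path to $c'_q$ takes time $5$ and all others take at least $7$. These $S$ paths conflict pairwise. □

## 4. Lower Bounds for Routes with Several Segments

### 4.1. Overview of the Construction

A fork is much easier to cover once routes may change trees. For Theorem 1.2(a), we instead use $N=2^k$ paths, called *wires*, such that every two wires cross in each of $h$ successive rounds. A route that follows a wire in $h$ segments leaves some round unbroken.

The difficulty is that crossings allow a traveller to switch wires. A switch that is harmful at one departure time is profitable at another, and these profits accumulate. We let wires with distant times cross first, and bound the profit by a slightly superlinear function of the time difference. Each round then multiplies the necessary weights by only $O((L/h)^3)$.

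Planar crossings and nested time intervals also appear in [7], which builds on [1]. Those constructions count exact shortest paths for a single pair.

### 4.2. The Network

Let $\gamma=h/L$, $\rho=2+\gamma$ and $\beta=2+2\gamma$. For an integer $x$ with binary digits $x_1,x_2,\dots$, least significant first, put $[x]_\alpha=\sum_m x_m\alpha^m$. Let $\operatorname{ht}(x,y)$ be the highest position at which $x$ and $y$ differ, with $\operatorname{ht}(x,x)=0$. This is an ultrametric. For $\alpha\in\{\rho,\beta\}$, $x<y$ and $d=\operatorname{ht}(x,y)$, summing a geometric series gives
$$\tfrac\gamma2\,\alpha^d\le[y]_\alpha-[x]_\alpha\le2\alpha^d.\tag{2}$$
Wire $i\in\{0,\dots,N-1\}$ is assigned the time $t_i=[i]_\rho\in[0,2\rho^k]$.

**The graph.** Draw the wires from left to right, initially stacked by index. Each round $r=0,\dots,h-1$ consists of stages $d=k,k-1,\dots,1$, in this order. Each wire has a *port* vertex at every stage boundary.

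In stage $d$, a *block* consists of the wires that agree in all digits above $d$. Digit $d$ splits a block into an *early* half (digit $0$) and a *late* half. The two halves pass through each other, each keeping its internal order, and every crossing becomes a vertex.

A stage flips digit $d$ of every vertical position. So the position of a wire is always its index with a common set of digits flipped, and blocks and halves stay contiguous. The drawing is planar, and any two wires cross exactly once per round.

The *rank* $x(j)$ of wire $j$ is the number of wires of its own half that lie between it and the other half at the start of the stage. Within a half, $\operatorname{ht}(x(j),x(j'))=\operatorname{ht}(j,j')$. Every wire meets the opposite half in order of increasing rank. Therefore a path that enters a stage on $j$ and leaves on $j'$ in the same half has $x(j)\le x(j')$. If $j=j'$, the path follows the wire.

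**The weights.** Put
$$\sigma_r=(241/\gamma^3)^r,\qquad\lambda_{r,d}=12\,\sigma_r\gamma^{-2}(\beta/\rho)^d.$$
Since $\beta/(\beta-\rho)\le4/\gamma$,
$$\sum_{d\le m}\lambda_{r,d}\le48\,\sigma_r\gamma^{-3}(\beta/\rho)^m.\tag{3}$$
For a block of stage $(r,d)$, let $\theta$ be the midpoint of the gap between the times of its halves. For a wire $j$ of this block, define
$$f_j(t)=\pm\lambda_{r,d}(t-\theta)-\frac{4\sigma_r}{\gamma}[x(j)]_\beta,$$
with the plus sign in the early half. The subtracted *offset* lies in $[0,4\sigma_r\beta^d/\gamma]$.

The first arc of wire $j$ in the stage gets weight $f_j$, its last arc gets $-f_j$, and the others get zero. Entering on $j$ and leaving on $j'$ thus costs $f_j-f_{j'}$, and every wire has total weight zero. We make the weights nonnegative in §4.4.

### 4.3. Correctness of the Construction

**Proposition 4.1.** At time $t_i$, every path from an initial port to the last port of wire $i$, other than wire $i$ itself, has weight at least $1$.

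*Proof.* For $0\le d\le k$, define a nondecreasing function by $F_{r,d}(0)=0$ and
$$F_{r,d}(m)=\sigma_r\beta^m+5\rho^m\sum_{d<d'\le m}\lambda_{r,d'}\qquad(1\le m\le k).$$
By (3), $F_{r,0}\le F_{r+1,k}$.

Fix a stage $(r,d)$, and write $\sigma=\sigma_r$, $\lambda=\lambda_{r,d}$, $F=F_{r,d}$ and $F^+=F_{r,d-1}\ge F$. We claim that a passage from wire $j$ to wire $j'$ has weight $w=f_j(t_i)-f_{j'}(t_i)$ satisfying
$$w\ \ge\ F(\operatorname{ht}(i,j))-F^+(\operatorname{ht}(i,j'))+\mathbf 1[j\ne j'].\tag{4}$$
This is clear for $j=j'$. Otherwise let $c=\operatorname{ht}(j,j')\in[1,d]$. The ultrametric inequality gives
$$F(\operatorname{ht}(i,j))\le F(\operatorname{ht}(i,j'))+F(c),$$
and $F(c)=\sigma\beta^c\ge1$. So (4) holds whenever $w\ge2\sigma\beta^c$.

CASE A: $j$ and $j'$ are in the same half. Then $x(j)<x(j')$, and (2) gives $w\ge2\sigma\beta^c$.

CASE B: They are in different halves, and $i$ is in the half of $j'$. Then $c=d$ and $|t_i-\theta|\ge\gamma\rho^d/4$. By the choice of signs,
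$$w\ge2\lambda|t_i-\theta|-\frac{4\sigma\beta^d}{\gamma}\ge\frac{2\sigma\beta^d}{\gamma}\ge2\sigma\beta^c.$$

CASE C: They are in different halves, and $i$ is not in the half of $j'$. Then $m=\operatorname{ht}(i,j')\ge d$ and $\operatorname{ht}(i,j)\le m$. By (2), $|t_i-\theta|\le2\rho^m$. Since $\lambda\rho^m\ge12\sigma\beta^d/\gamma^2$,
$$w\ge-4\lambda\rho^m-\frac{4\sigma\beta^d}{\gamma}\ge1-5\lambda\rho^m=1+F(m)-F^+(m).$$
This again implies (4).

Now sum (4) over all stages. The potential terms cancel within a round and contribute nonnegatively between rounds. The first term is nonnegative, and the last is $F_{h-1,0}(0)=0$. So the weight of the path is at least the number of stages that it enters and leaves on different wires. If there is no such stage, the path is wire $i$. □

### 4.4. The Number of Forests

Add $\lambda_{r,d}(t+3\rho^k)$ to the first and last arc of every wire in stage $(r,d)$. All coefficients become nonnegative. Each of these arcs has slope at most $2\lambda_{r,d}$, and weight at most $8\lambda_{r,d}\rho^k$ on $[0,2\rho^k]$. Weight differences between paths that traverse all stages do not change.

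Let $W=\sigma_h\beta^k$. By (3), $\sum_{r,d}\lambda_{r,d}\le W/\rho^k$. Join $o$ to the initial ports by one arc of weight $W$, followed by a binary out-tree of weight zero. Every nonempty path from $o$ now has weight in $[W,17W]$ and slope at most $\bar\lambda=4W/\rho^k$. Proposition 2.2 with $T=2\rho^k$ gives an instance of spread at most $8/\varepsilon$.

Choose $k$ as the largest integer with
$$2^k\le N_0:=\frac1{51\varepsilon}\left(\frac{\gamma^3}{241e}\right)^h.$$
The bound in Theorem 1.2(a) is at most $N_0/(4h)$, because $204h\,(241e)^h\le60^{3h}$. If $N_0<2$, that bound is trivial, so assume $k\ge1$.

Since $k\le L$, we have $\beta^k\le2^ke^{\gamma k}\le2^ke^h$, and so $3\varepsilon\cdot17W\le1$. By Propositions 2.2 and 4.1, the only $\varepsilon$-route to the last port of wire $i$ at time $t_i$ follows wire $i$.

In an $h$-cover, this route is cut at no more than $h-1$ vertices. Its part in some round therefore lies in a single forest. At least $N/h$ wires share the same such round.

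Within a round, three wires cross pairwise at three distinct vertices, so their union contains an undirected cycle. Thus a forest contains at most two of them, and
$$\tau_h\ge\frac N{2h}\ge\frac{N_0}{4h}.$$
The graph has $O(hN^2)=O(\varepsilon^{-2})$ vertices. This proves Theorem 1.2(a). □

### 4.5. Arbitrarily Many Segments

For Theorem 1.2(b), we repeat the square-root example of [13] in series. Let $q=\lfloor1/(11\sqrt\varepsilon)\rfloor$, which we may assume positive, and put $a_i=1+i/q$ for $1\le i\le q$. A *bundle* consists of $q$ parallel two-arc paths, where each arc of path $i$ has weight $(a_i+t/a_i)/2$. Take one arc of weight $2h$ followed by $2h$ bundles. Apply Proposition 2.2 with $\bar\lambda=2h$ and $T=4$, which gives spread $4/\varepsilon$.

At time $a_i^2$, the best path to the last vertex uses path $i$ in every bundle and weighs at most $10h$. Using another path $j$ in a bundle adds $(a_j-a_i)^2/a_j\ge1/(2q^2)$. An $\varepsilon$-route does this in at most $60h\varepsilon q^2\le h/2$ bundles, and it is cut inside fewer than $h$ bundles.

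So for each $i$, there are at least $h/2$ bundles whose path $i$ lies in one forest. A forest contains at most one complete path of each bundle. Hence $2h\tau_h\ge qh/2$. □

## 5. Upper Bounds for Routes with Several Segments

We prove Theorem 1.3 in two steps. First we choose routes that use a finely sampled tree only at vertices whose arrival function bends sharply near the sample. Then we pack these parts of different trees into common forests. Keeping fine samples only where they are needed is an idea of [9, 11].

We may assume that $\Lambda\ge2$ is a power of two. Implied constants may depend on $\Lambda$.

Serve the two ends of $I$ as in §3.1. The rest is covered by $O(\log(2+R/\varepsilon))$ half-open intervals, each at distance at least its own length from both endpoints of $I$. We treat these separately. After shifting time and rescaling times and delays, we must serve $[0,1)$, knowing that $[-1,2]\subseteq I$.

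### 5.1. Measuring the Error of a Tree

Let $\nu_u$ be the nonnegative measure on $(-1,2)$ whose mass at each breakpoint of $Arr_u$ is the jump of $1/Arr_u'$. For $s\in[0,1)$ and $x\in[-1,2]$, define
$$E_u(s,x)=x-(\ell_u^s)^{-1}(Arr_u(x))=\frac{\ell_u^s(x)-Arr_u(x)}{Arr'_u(s)}.$$
This is the error of the tangent, measured along the departure-time axis.

**Proposition 5.1.** Let $s,t\in[0,1)$ and $x\in[-1,2]$.

(i) $E_u(s,x)$ does not decrease as $u$ moves away from $o$ in $T_s$.

(ii) $E_u(s,x)=\int|Arr_u(y)-Arr_u(x)|\,d\nu_u(y)$, over $(x,s]$ if $x<s$ and over $(s,x)$ otherwise.

(iii) $|D_u'(s)|\le2D_u(t)$ and $E_u(s,x)\le6\Lambda^2\min\{1,D_u(t)\}$.

*Proof.* For (i), apply $(\ell_v^s)^{-1}$ to the inequality of Proposition 2.1(i).

For (ii), view both sides as functions of $s\in(-1,2)$. Both vanish just to the right of $x$ (just to the left, if $x=2$) and are constant between breakpoints. At a breakpoint $y$, both jump by $(Arr_u(y)-Arr_u(x))\nu_u(\{y\})$.

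For (iii), concavity and nonnegativity on $[-1,2]$ give $|D_u'(s)|\le D_u(s)\le2D_u(t)$. Hence $\ell_u^s(x)-Arr_u(x)\le\ell_u^s(x)-x\le6D_u(t)$. The slope bound also gives $\ell_u^s(x)-Arr_u(x)\le2\Lambda$. Now divide by $Arr_u'(s)\ge1/\Lambda$. □

### 5.2. Choosing the Routes

Write $\lfloor s\rfloor_n=2^{-n}\lfloor2^ns\rfloor$. The *heads* of a path are the heads of its arcs. A directed path in $T_s$ is *$(n,H)$-bent* if there is a number $Z$, with $\log Z$ an integer, such that every head $u$ satisfies
$$E_u(s,-1)+E_u(s,2)\le Z,\qquad\nu_u(\lfloor s\rfloor_n,s]\ge Z/H.\tag{5}$$

**Proposition 5.2.** Let $n_0>n_1>\dots>n_m\ge1$ be integers with $m\ge1$ and $2^{n_0}\ge7\Lambda^2m/\varepsilon$. Put $H_i=48\Lambda^32^{n_0-n_{i+1}}$. Let $t\in[0,1)$ and $s_i=\lfloor t\rfloor_{n_i}$. For every $v\neq o$, there is an $\varepsilon$-route for $(v,t)$ consisting of a path of $T_{s_m}$ followed, for $i=m-1,\dots,0$, by an $(n_{i+1},H_i)$-bent path of $T_{s_i}$. Some of these paths may be empty.

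*Proof.* Put $z=\min\{1,D_v(t)\}$ and $\kappa_i=z2^{n_{i+1}-n_0}/\Lambda$. Start with $u_0=v$. Let $u_{i+1}$ be the nearest ancestor of $u_i$ in $T_{s_i}$, possibly $u_i$ itself, with $\nu_{u_{i+1}}(s_{i+1},s_i]\le\kappa_i$. It exists because $\nu_o=0$. The route follows $T_{s_m}$ from $o$ to $u_m$, and then $T_{s_i}$ from $u_{i+1}$ to $u_i$.

By Proposition 2.1(i), the tangents of its arcs compose to
$$U=\ell_v^{s_0}\circ\phi_0\circ\dots\circ\phi_{m-1},\qquad\phi_i=(\ell^{s_i}_{u_{i+1}})^{-1}\circ\ell^{s_{i+1}}_{u_{i+1}}.$$
With $u=u_{i+1}$, the slope of $\phi_i$ is
$$1+Arr_u'(s_{i+1})\,\nu_u(s_{i+1},s_i]\in[1,1+\Lambda\kappa_i].$$
Two tangents of a concave function meet between their points of contact, so $\phi_i$ has a fixed point in $[s_{i+1},s_i]$. Therefore
$$0\le\phi_i(t)-t\le\Lambda\kappa_i2^{-n_{i+1}}=z2^{-n_0}.$$
Since $\sum_i\Lambda\kappa_i\le1$, any product of these slopes is at most $e$. The composition of the $\phi_i$ thus moves $t$ by at most $emz2^{-n_0}$.

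By Proposition 5.1(iii) and the slope bound,
$$\ell_v^{s_0}(t)-Arr_v(t)\le2^{-n_0}\bigl(Arr_v'(s_0)-Arr_v'(t)\bigr)\le4\Lambda z2^{-n_0}.$$
Altogether,
$$U(t)\le Arr_v(t)+7\Lambda mz2^{-n_0}\le Arr_v(t)+\varepsilon z/\Lambda\le Arr_v(2).$$
By Proposition 2.1(iii), the route is an $\varepsilon$-route.

Consequently, each of its vertices has $D_u(t)\le2D_v(t)$. By Proposition 5.1(iii), the first condition in (5) holds for the power of two $Z\in[24\Lambda^2z,48\Lambda^2z)$. Every head of the path taken from $T_{s_i}$ has $\nu_u(s_{i+1},s_i]>\kappa_i\ge Z/H_i$, which is the second condition. □

### 5.3. Packing Bent Paths into Forests

**Proposition 5.3.** Let $2\le H\le4^n$, and let $\Delta\ge0$ be an integer. Consider all $(n,H)$-bent paths of all trees $T_s$, where $s\in[0,1)$ is a multiple of $2^{-n-\Delta}$.

(a) Let $B$ be an integer with $B_0(\Lambda)\le B\le n$, put $k=\lceil n/B\rceil$, and suppose that $H\le B^{k/20}$. There are at most $2^{\Delta+2n/3+1}$ forests such that each of these paths splits into $O(k)$ segments, each contained in one forest.

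(b) For fixed $\gamma>0$ and sufficiently large $n$, the same holds with at most $H2^{\Delta+\gamma n+1}$ forests and $O_\gamma(n)$ segments.

*Proof.* In (b), let $B$ be a large constant depending on $\gamma$ and $\Lambda$, and again put $k=\lceil n/B\rceil$. In both parts $n\le Bk\le2n$. We cut the paths into segments and label them, so that segments with equal labels never enter a vertex through different arcs.

**Errors at each scale.** For $0\le j\le k$, put $\delta_j=\max\{2^{-jB},2^{-n}\}$, and let $s^{(j)}$ be $s$ rounded down to a multiple of $\delta_j$. For $j<k$, *digit* $j$ of $s$ is $(s^{(j+1)}-s^{(j)})/\delta_{j+1}$. It takes at most $2^B$ values.

Let $W_j=(s^{(j)}-\delta_j,\,s^{(j)}+2\delta_j)$. At a head $u$, define
$$X_j=\frac{E_u(s,s^{(j)}-\delta_j)}{\delta_j},\qquad Y_j=\frac{E_u(s,s^{(j)}+2\delta_j)}{\delta_j},\qquad M_j=X_j+Y_j.$$
By Proposition 5.1(i), these numbers do not decrease along the path.

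By Proposition 5.1(ii), $X_j$ is a weighted $\nu_u$-mass of the part of $W_j$ up to and including $s$, and $Y_j$ is a weighted mass of the rest of $W_j$. The weights are:

- at most $2\Lambda$ everywhere;
- at least $1/\Lambda$ on the middle third of $W_j$;
- at least $1/(2\Lambda)$ on $W_{j'}$, for every $j'>j$.

With $\Gamma=4\Lambda^2$, this and (5) give
$$M_{j'}\le\Gamma M_j\quad(j<j'),\qquad\frac{Z}{\Gamma^2H}\le M_j\le\Gamma Z.\tag{6}$$

Put $Q=\lceil\log(\Gamma^3H)\rceil+1=O(kB)$. The sum $\Psi=\sum_{j<k}\log M_j$ is nondecreasing along a bent path and grows by at most $kQ$. For a parameter $\xi>0$, cut the path into at most $Q/\xi+1$ segments, so that $\Psi$ grows by at most $k\xi$ over the heads of each. Superscripts "first" and "last" refer to the first and last head of a segment.

**Labels.** The *frame* of a segment records:

- $\log Z$ modulo $Q$, the last $\Delta$ of the $n+\Delta$ bits of $s$, and the parities of the $k$ digits;
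- for $0\le j\le k$, the integer $p_j=\lfloor\log(M_j^{\rm first}/Z)\rfloor$, and whether $X_j^{\rm first}\ge Y_j^{\rm first}$.

Put $\omega_j=2^{p_{j+1}}Z/\Gamma$. A *track* is a subset of the plane with no two points $(X,Y)$ and $(X',Y')$ satisfying $X'\ge X+1$ and $Y'\le Y-1$. The *label* of a segment consists of its frame and, for each $j<k$, one of the following: digit $j$ of $s$, or a track containing $(X_j,Y_j)/\omega_j$ for all heads of the segment.

By (6), the integers $p_j-j(1+\log\Gamma)$ are strictly decreasing and lie in a fixed range of size $O(kB)$. So there are $\binom{O(kB)}{k+1}=B^{O(k)}$ sequences $(p_j)$. The frame and the set of indices that record digits therefore have $2^\Delta B^{O(k)}$ possibilities in total.

**Equal labels do not conflict.** Suppose that segments from $T_s$ and $T_{s'}$ have the same label and a common head $u$. Primes will mark the quantities of the second segment. By (5),
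$$Z/H\le\nu_u[0,1)\le\Lambda M_0\le\Lambda Z,$$
and likewise for $Z'$. So $Z$ and $Z'$ differ by a factor less than $2^Q$, and the frame forces $Z=Z'$.

Suppose that $s<s'$. Their last $\Delta$ bits agree, so there is a first digit $j$ at which they differ. The label must record a track at $j$, and by parity the two digits differ by at least two.

Thus $(s,s']$ lies in the middle third of $W_j=W'_j$. It contains both the part of $W_{j+1}$ after $s$ and the part of $W'_{j+1}$ up to $s'$. The common frame and monotonicity show that, at $u$, one of $Y_{j+1}$ and $X'_{j+1}$ is at least $2^{p_{j+1}}Z/2$. Hence $\nu_u(s,s']\ge2^{p_{j+1}}Z/(4\Lambda)$. Proposition 5.1(ii) now gives
$$X'_j-X_j\ge\omega_j,\qquad Y_j-Y'_j\ge\omega_j.$$
This contradicts the definition of a track. So $s=s'$, and both segments enter $u$ through the same arc.

The union of all segments with a given label therefore has in-degrees at most one, and each of its weak components has at most one cycle. Delete one arc from each cycle. The remaining arcs form a forest. The deleted arcs lie in different components, so they form a second forest. A segment contains at most one deleted arc and so splits into at most three. It remains to choose the labels and count them.

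CASE A: Few segments. Take $\xi=(\log B)/20$. Then $Q\le k\xi+O(1)$, so each path has $O(k)$ segments. The numbers $r_j=\log(\Gamma M_j^{\rm last}/M_{j+1}^{\rm first})$ are nonnegative by (6). For large $B$,
$$\sum_{j<k}r_j\le k\log\Gamma+k\xi+Q\le\frac k8\log B.$$
At most $k/4$ indices have $r_j>\frac12\log B$. For these we record the digit.

For every other index, both coordinates of $(X_j,Y_j)/\omega_j$ are nondecreasing and at most $2\sqrt B$. Their integer parts lie on a monotone lattice path in $\{0,\dots,\lfloor2\sqrt B\rfloor\}^2$. There are at most $2^{4\sqrt B}$ maximal such paths. The half-open unit squares along one of them form a track, which we record. For large $B$, the number of labels is at most
$$2^\Delta B^{O(k)}\,2^{4k\sqrt B}\,2^{Bk/4}\le2^{\Delta+Bk/3}\le2^{\Delta+2n/3}.$$

CASE B: Many segments. Take $\xi=\gamma2^{-B}/8$, so each path has $O_\gamma(n)$ segments. On a segment, at most $\gamma k/4$ of the numbers $\log M_j$ with $j<k$ grow by more than $2^{-B-1}$. For these indices we record the digit.

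Put $N_j=2\Gamma\,2^{p_j-p_{j+1}}$. This is an integer, at least $2$, and $M_j^{\rm first}<N_j\omega_j$. For a remaining index with $N_j\ge2^B$, we also record the digit.

For each index still left, $X_j$ grows by at most $2^{-B-1}M_j^{\rm first}<\omega_j/2$. The points $(X_j,Y_j)/\omega_j$ then stay in a strip $[i/2,\,i/2+1)\times\mathbb R$ with $0\le i<2N_j$. This strip is a track, and we record it.

Apart from the first $\gamma k/4$ or fewer indices, index $j$ thus has at most $2N_j$ options. The product telescopes:
$$\prod_{j<k}2N_j=(4\Gamma)^k2^{p_0-p_k}\le2^{O(k)}H.$$
For large $B$, the number of labels is at most $2^\Delta B^{O(k)}H\,2^{\gamma Bk/4}\le H2^{\Delta+\gamma n}$. □

### 5.4. Size of the Covers

*Proof of Theorem 1.3(a).* Choose $C_1$ large in terms of $\Lambda$, and then $C$ large in terms of $C_1$ and $\Lambda$. Put
$$B=\left\lceil\frac{C_1L}h\right\rceil,\qquad\Delta=\left\lfloor\frac{L\log B}{100B}\right\rfloor,\qquad n_0=\left\lceil\log\frac{7\Lambda^2}\varepsilon\right\rceil,\qquad n_1=n_0-\Delta.$$
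For $C\le h\le L/C$, we have $1\le\Delta\le L/100$ and $B_0\le B\le L/2\le n_1\le2L$. The number $k=\lceil n_1/B\rceil$ lies between $L/(2B)$ and $4h/C_1$. Also,
$$H_0=48\Lambda^32^\Delta\le48\Lambda^3B^{k/50}\le B^{k/20}\le4^{n_1}.$$

Apply Proposition 5.2 with $m=1$. Take all $2^{n_1}$ trees $T_{s_1}$, and cover the bent paths by Proposition 5.3(a). Each route has $1+O(h/C_1)\le h$ segments. The number of forests is at most
$$2^{n_1}+2^{\Delta+2n_1/3+1}\le3\cdot2^{n_1}=O(2^{-\Delta}/\varepsilon).$$
Moreover, $\Delta\ge h\log(L/h)/(200C_1)-1$. Summing over the $O(\log(2+R/\varepsilon))$ subintervals gives the bound. □

*Proof of Theorem 1.3(b).* We may assume that $\varepsilon$ is small in terms of $\gamma$ and $\Lambda$, since a cover for a smaller $\varepsilon$ remains valid. Put
$$m=\lceil1/\gamma\rceil,\qquad n_0=\left\lceil\log\frac{7\Lambda^2m}\varepsilon\right\rceil,\qquad\Delta=\left\lfloor\frac{n_0}{2m}\right\rfloor,\qquad n_i=n_0-i\Delta.$$
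Then $n_0/2\le n_m\le n_0/2+m$ and $\Delta\le\gamma n_0/2$. Also, $H_i\le48\Lambda^32^{n_0/2}\le4^{n_{i+1}}$.

Apply Proposition 5.2 and take all $2^{n_m}$ trees $T_{s_m}$. Cover each of the $m$ families of bent paths by Proposition 5.3(b), with $\gamma/2$ in place of $\gamma$. This uses $O_\gamma(2^{(1/2+\gamma)n_0})=O_\gamma(\varepsilon^{-1/2-\gamma})$ forests and $O_\gamma(L)$ segments per route. Summing over the subintervals completes the proof. □

## References

[1] P. J. Carstensen. *The complexity of some problems in parametric linear and combinatorial programming*. PhD thesis, University of Michigan, 1983.

[2] S. Chechik and G. Lifshitz. Tree covers for directed graphs: distance oracles, routing schemes and spanners. arXiv:2611.04731, 2026.

[3] Y. Chen, Z. Tan, and H. Xu. Lower bounds on tree covers. arXiv:2508.10376, 2025.

[4] S. E. Dreyfus. An appraisal of some shortest-path algorithms. *Operations Research*, 17(3):395–412, 1969.

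[5] M. J. Eisner and D. G. Severance. Mathematical techniques for efficient record segmentation in large shared databases. *Journal of the ACM*, 23(4):619–635, 1976.

[6] L. Foschini, J. Hershberger, and S. Suri. On the complexity of time-dependent shortest paths. In *Proc. SODA*, pages 327–341, 2011.

[7] K. Gajjar and J. Radhakrishnan. Parametric shortest paths in planar graphs. In *Proc. FOCS*, 2019. arXiv:1811.05115.

[8] A. Gupta, A. Kumar, and R. Rastogi. Traveling with a Pez dispenser (or, routing issues in MPLS). In *Proc. FOCS*, 2001.

[9] S. Kontogiannis, G. Papastavrou, A. Paraskevopoulos, D. Wagner, and C. Zaroliagis. Improved oracles for time-dependent road networks. arXiv:1704.08445, 2017.

[10] S. Kontogiannis, D. Wagner, and C. Zaroliagis. Hierarchical time-dependent oracles. arXiv:1502.05222, 2015.

[11] S. Kontogiannis and C. Zaroliagis. Approximation algorithms for time-dependent shortest paths. Technical Report eCOMPASS-TR-017, 2013.

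[12] S. Kontogiannis and C. Zaroliagis. Distance oracles for time-dependent networks. *Algorithmica*, 74(4):1404–1434, 2016.

[13] T. L. Magnanti and D. Stratila. Separable concave optimization approximately equals piecewise-linear optimization. arXiv:1201.3148, 2012.

[14] M. Motiwala, M. Elmore, N. Feamster, and S. Vempala. Path splicing. In *Proc. SIGCOMM*, 2008.

[15] M. Omran and J.-R. Sack. Improved approximation for time-dependent shortest paths. In *Proc. COCOON*, 2014.

[16] C. H. Papadimitriou and M. Yannakakis. On the approximability of trade-offs and optimal access of web sources. In *Proc. FOCS*, 2000.

[17] G. Rote. The convergence rate of the Sandwich algorithm for approximating convex functions. *Computing*, 48:337–361, 1992.
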